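# On the sufficiency of unidirectional incentive compatibility in multi-object auctions with ordered types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the seller of several goods gains nothing from preventing overbids. Bidders have quasilinear utility and independent private types, and higher types value every good more. We introduce a crossing condition: the preference between two contracts that differ by $\ell$ elementary trades (with additive values, in $\ell$ objects) reverses at most $\ell$ times as the type rises. Under this condition, downward incentive constraints suffice for revenue maximization, and optimal revenue increases with the type distributions. This holds for any number of bidders, any polytope of feasible allocations, and any distributions on finitely many types. Conversely, if an analytic family of values violates the condition, both conclusions fail in some auction with types from that family and no additional trades. The proof compares the sign changes of dual multipliers with those of payoffs.

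Keywords: multi-object auction, incentive constraint, revenue monotonicity, total positivity, duality

JEL Classification: C61; D44; D82

## 1 Introduction

This paper asks when the seller of several goods can ignore the bidders' incentive to overstate their types. Yoon (2026) shows that this is always possible with one object and risk-neutral bidders whose finitely many values are independent. With two objects it can fail, even for a single bidder whose higher types value both objects more. We identify the property of preferences that separates the two cases, for quasilinear bidders with independent and ordered types.

For additive values, the property is that two contracts differing in the probabilities of only $\ell$ objects cross at most $\ell$ times. It holds for any number of objects when, for example, each value is a power of the type. Under a general feasibility constraint, objects are replaced by the trades along the edges of the feasible polytope. Theorem 1 shows that this crossing condition makes downward constraints sufficient and optimal revenue monotone, without any regularity assumption on the distributions. Theorem 2 shows that the condition is exact for nondegenerate families of values, which include all analytic families. For such a family, the crossing condition, downward sufficiency in all auctions with the given trades, and revenue monotonicity in all these auctions are equivalent.

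The technical contribution is a way to handle contracts that cross many times. Incentive compatibility then does not reduce to a monotone allocation, so Myerson's (1981) ironing is unavailable. We count signs instead. The difference between two virtual valuations is a signed combination of value vectors. If an adjacent downward constraint were slack, complementary slackness would force a payoff difference to alternate as often as this combination, but with the opposite orientation. The crossing condition rules this out.

The closest earlier works are Moore (1984) and Matthews and Moore (1987), who treat a single risk-averse buyer. In the latter, contracts cross at most twice. We borrow its plan of showing that adjacent downward constraints bind and then recovering the upward ones. Yang (2022, 2026) proves downward sufficiency theorems for one agent and deterministic one-dimensional allocations with increasing differences, and uses them to reduce richer problems to that case. Celik (2006) and Krähmer and Strausz (2025) also study a single agent. I know of no earlier sufficiency theorem that allows arbitrarily many crossings among the contracts offered, or of an earlier characterization.

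Hart and Reny (2015) discovered that optimal revenue from two goods can fall when values rise. Monotonicity is known in single-parameter environments (see Yao, 2018) and for particular classes of single-buyer mechanisms (Hart and Reny, 2015; Ben-Moshe, Hart, and Nisan, 2022). As for tools, our virtual valuations are those of Cai, Devanur, and Weinberg (2016). Describing an environment by its edge directions follows the demand types of Baldwin and Klemperer (2019), and the counting of signs comes from total positivity (Karlin, 1968).

Section 2 sets up the programs and the crossing condition. Sections 3 and 4 prove sufficiency and necessity. Section 5 treats continuous types and unordered types.

## 2 The formulation of auction problems

There are $n$ bidders and $m$ goods. Bidder $i$ has type $r\in\{1,\ldots,K_i\}$ with probability $p_{ir}>0$, independently of the others. We write $k=(k_1,\ldots,k_n)$ for a type profile and $p(k)=p_{ik_i}p_{-i}(k_{-i})$ for its probability. Type $r$ has a value vector $v_{ir}\in\mathbb R^m$, where
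$$v_{i1}\le v_{i2}\le\cdots\le v_{iK_i}$$
coordinatewise. Her payoff from receiving $a_i\in\mathbb R^m_+$ and paying $x_i$ is $v_{ir}\cdot a_i-x_i$. Monotonicity is meant in the weak sense throughout.

The allocation $a=(a_1,\ldots,a_n)$ must lie in a polytope $P\subset\mathbb R_+^{nm}$. The seller has a linear cost $c(a)$, and revenue is measured net of this cost. The leading case is the *additive auction* of $m$ indivisible objects, in which $c=0$ and $P=\{a\ge0:\sum_i a_{ij}\le1\ \forall j\}$. Nonadditive values are covered by treating each bundle as a good.

### 2.1. The mechanism

A direct mechanism specifies $a(k)\in P$ and payments $x_i(k)$. Let $A_{is}$ and $X_{is}$ be the expectations of $a_i(s,k_{-i})$ and $x_i(s,k_{-i})$ over $k_{-i}$. We call $(A_{is},X_{is})$ bidder $i$'s *contract* $s$, and put $U_{is}=v_{is}\cdot A_{is}-X_{is}$. Unidirectional incentive compatibility requires
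$$U_{ir}\ge U_{is}+(v_{ir}-v_{is})\cdot A_{is}\qquad\forall i,\ \forall s<r. \tag{1}$$
Full incentive compatibility requires
$$U_{ir}\ge U_{is}+(v_{ir}-v_{is})\cdot A_{is}\qquad\forall i,\ \forall s,r, \tag{2}$$
and individual rationality requires
$$U_{ir}\ge0\qquad\forall i,\ \forall r. \tag{3}$$

Suppose the seller randomly replaces bidder $i$'s report before running the mechanism, keeping the distribution of the final report unchanged. By independence, revenue and the other bidders' contracts are unaffected. Each contract of bidder $i$ becomes a lottery over her old contracts. One such replacement is a *rotation* along distinct types $r_1,\ldots,r_q$: report $r_l$ is replaced by $r_{l+1}$ with probability $\zeta/p_{ir_l}$, where $r_{q+1}=r_1$ and $\zeta>0$ is small. Conitzer, Feng, Parkes, and Sodomka (2021) use such rotations to repair approximately truthful mechanisms.

### 2.2. The crossing condition

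An *edge vector* of $P$ is the difference $e$ between two adjacent vertices. Its component $e_i$, if nonzero, is a *trade* of bidder $i$. The set $D_i$ of her trades is finite and closed under negation. In an additive auction, adjacent vertices differ in the assignment of one object, so $D_i$ consists of the signed unit vectors.

**Definition.** An ordered family of value vectors $v(\theta)$ satisfies the *crossing condition* for a set $D$ if, for every $J\subseteq D$, every function
$$\theta\mapsto d_0+\sum_{b\in J}d_b\,v(\theta)\cdot b \tag{4}$$
with real coefficients changes sign at most $|J|$ times, zeros being ignored. Bidder $i$ satisfies the condition if $v_{i1},\ldots,v_{iK_i}$ satisfies it for $D_i$.

The function (4) is the payoff difference between two contracts whose allocations differ by the trades in $J$. For $|J|=1$ the condition is single crossing. Any finite subfamily inherits the condition. Here are three cases in which it holds.

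- In an additive auction, let $v_j(\theta)=\alpha_j+\beta_j\theta^{\gamma_j}$ with $\theta,\beta_j,\gamma_j>0$. The condition follows from Descartes' rule of signs. Exponential values work in the same way.
- In an additive auction, let $v_j(\theta)=\max\{\theta-z_j,0\}$. Then (4) is continuous and piecewise linear with at most $|J|$ nonconstant pieces.
- For any $D$, let $v(\theta)=\alpha+\theta\beta+f(\theta)\gamma$, where $f$ is convex and $v(\theta)\cdot b$ is monotone for every $b\in D$. Taking $\gamma=0$ gives the linear single-parameter model, which includes Yoon's.

### 2.3. Revenue maximization

Expected revenue is
$$\sum_k p(k)\Bigl[\sum_i v_{ik_i}\cdot a_i(k)-c(a(k))\Bigr]-\sum_{i,r}p_{ir}U_{ir}.$$
Let $[P1]$ maximize it over $a(k)\in P$ and $U$ subject to (1) and (3). Let $[P2]$ do so subject to (2) and (3). Both linear programs have solutions, and the value of $[P1]$ is at least that of $[P2]$.

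For a given allocation rule, the least payoffs satisfying (1) and (3) are
$$U_{i1}=0,\qquad U_{ir}=\max_{s<r}\{U_{is}+(v_{ir}-v_{is})\cdot A_{is}\}. \tag{5}$$
This is the counterpart of Yoon's upper envelope formula, and every solution of $[P1]$ satisfies it.

Write an optimal multiplier on (1) in $[P1]$ as $p_{is}\mu_{irs}\ge0$, and define the *virtual valuation*
$$\phi_{is}=v_{is}-\sum_{r>s}\mu_{irs}(v_{ir}-v_{is}). \tag{6}$$
By linear programming duality, every solution of $[P1]$ has (1) binding whenever $\mu_{irs}>0$, and
$$a(k)\ \text{ maximizes }\ \sum_i\phi_{ik_i}\cdot a_i-c(a)\ \text{ over }a\in P\qquad\forall k. \tag{7}$$

**Example.** Ordered types alone do not equate the two values. Take an additive auction with one bidder whose values are $(1,0),(1,6),(2,6),(3,8)$, with probabilities $(6,1,1,4)/12$. The allocations $(1,0),(0,1),(0,\frac12),(1,1)$ at prices $1,6,2,9$ satisfy (1) and (3), and earn $50/12$.

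Set $\mu_{21}=\frac13$, $\mu_{31}=\frac23$, $\mu_{42}=1$, $\mu_{43}=3$, and the other multipliers to zero. The virtual valuations are $(\frac13,-6),(-1,4),(-1,0),(3,8)$. Adding the weighted slacks of (1) to the objective bounds revenue by
$$\sum_rp_r\phi_r\cdot A_r-U_1\le 50/12.$$
Equality forces $A_1=(1,0)$, $U_1=U_2=0$, and $U_3=1$, and it forces contract 3 to exclude the first object. Type 2 then obtains 1 by reporting 3. Hence $[P2]$ has a strictly smaller value. The crossing condition fails here, since $v_r\cdot(-1,1)-4.5$ changes sign three times.

## 3 Sufficiency of unidirectional incentive compatibility

We drop the bidder index when one bidder is fixed. For $J\subseteq D$, let $M_J$ be the $K\times(|J|+1)$ matrix whose $r$th row is $(1,(v_r\cdot b)_{b\in J})$. The bidder satisfies the *strict crossing condition* if, whenever $M_J$ has full column rank, its maximal minors are nonzero and have a common sign. We work first with this version and then pass to a limit.

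**Proposition 1.** (Adjacent constraints bind) *Suppose bidder $i$ satisfies the strict crossing condition. In every solution of $[P1]$, each of her types $r+1$ is indifferent between contracts $r+1$ and $r$.*

Proof: By (5), type $r+1$ is indifferent between her own contract and some lower one. It therefore suffices to show that she weakly prefers contract $r$ to each contract $s<r$. Fix $s<r$ and let
$$g(t)=v_t\cdot(A_r-A_s)-(X_r-X_s).$$
We have $g(r)\ge0$ by (1). Suppose that $g(r+1)<0$.

*Step 1: the allocations.* Let $D^+=\{b\in D:(\phi_r-\phi_s)\cdot b\ge0\}$. By (7), $a(s,k_{-i})$ and $a(r,k_{-i})$ maximize linear functions whose difference is $(\phi_r-\phi_s)\cdot a_i$. Lemma 1 of Appendix A shows that $a_i(r,k_{-i})-a_i(s,k_{-i})$ is a nonnegative combination of elements of $D^+$. Both contracts use the same weights $p_{-i}(k_{-i})$, so
$$A_r-A_s\in\operatorname{cone}D^+. \tag{8}$$

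*Step 2: the signs.* By (6), $\phi_r-\phi_s=\sum_t\sigma_tv_t$, where $\sigma_t=0$ for $t<s$ and
$$\sigma_s=-1-\sum_{t>s}\mu_{ts},\qquad \sigma_t=\mu_{ts}\quad(s<t<r),$$
$$\sigma_r=1+\mu_{rs}+\sum_{t>r}\mu_{tr},\qquad \sigma_t=\mu_{ts}-\mu_{tr}\quad(t>r).$$
These coefficients sum to zero. Consider $t>r$. If $\sigma_t>0$, the constraint from $t$ to $s$ binds, so $g(t)\le0$. If $\sigma_t<0$, the constraint from $t$ to $r$ binds, so $g(t)\ge0$.

Split the support of $\sigma$ into maximal successive blocks $B_0<B_1<\cdots<B_N$ of constant sign. The sign on $B_l$ is $(-1)^{l+1}$, with $B_0=\{s\}$ and $r\in B_1$. Put $t_0=r$ and $t_1=r+1$, and choose any $t_l\in B_l$ for $l\ge2$. The numbers $y_l=g(t_l)$ satisfy
$$(-1)^ly_l\ge0\quad(l=0,\ldots,N),\qquad y_1<0. \tag{9}$$
If $N\ge2$, then $t_2>r$, and $t_2\ne r+1$ because $y_2\ge0$. Thus $t_0<t_1<\cdots<t_N$.

*Step 3: reduction to $N$ trades.* By (8), the vector $y$ is, modulo constant vectors, a nonnegative combination of the vectors $(v_{t_l}\cdot b)_l$ with $b\in D^+$. It is not constant. Apply Carathéodory's theorem for cones in the quotient by the constant vectors. We obtain a nonempty $J\subseteq D^+$ such that the matrix $M$ formed by rows $t_0,\ldots,t_N$ of $M_J$ has full column rank, and
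$$y=Md\quad\text{with }d_b>0\ \ \forall b\in J.$$
In particular, $|J|\le N$.

Suppose $|J|<N$. The first $|J|+2$ rows of $(y,M)$ then form a singular square matrix. Expand its determinant along $y$. By (9) and strict crossing, all terms have the same weak sign and one is nonzero, which is impossible. Hence $|J|=N$, and $M$ is square.

*Step 4: comparison.* Let $\bar M$ be the square matrix whose row $l$ is the average of the rows of $M_J$ in $B_l$, with weights proportional to $|\sigma_t|$. Number the columns $0,\ldots,N$, and let $b$ occupy column $j\ge1$. Cramer's rule gives
$$d_b=\frac{(-1)^j}{\det M}\sum_{l=0}^N(-1)^ly_l\det M^{lj}, \tag{10}$$
where $M^{lj}$ omits row $l$ and column $j$. Each $\det M^{lj}$ is a maximal minor of $M_{J\setminus\{b\}}$, so these determinants have a common strict sign.

The blocks are ordered. By multilinearity, $\det\bar M$ is therefore an average of maximal minors of $M_J$, and $\det\bar M^{lj}$ is an average of maximal minors of $M_{J\setminus\{b\}}$. Replacing $M$ by $\bar M$ thus changes no sign in (10), and the solution of $\bar M\bar d=y$ has $\bar d_b>0$ for all $b\in J$. Since $J\subseteq D^+$ and $\sum_t\sigma_t=0$,
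$$0\le\sum_{b\in J}\bar d_b\,(\phi_r-\phi_s)\cdot b=\sum_t\sigma_t(M_J\bar d)_t=\sum_{l=0}^N\Bigl(\sum_{t\in B_l}\sigma_t\Bigr)y_l.$$
The last sum is strictly negative by (9), a contradiction. *Q.E.D.*

**Proposition 2.** (Upward constraints hold) *If every bidder satisfies the strict crossing condition, then every solution of $[P1]$ satisfies (2).*

Proof: Suppose some type $s<r$ of a bidder strictly prefers contract $r$ to her own. For this $r$, take the largest such $s$. Rotate along $s,r,r-1,\ldots,s+1$. Revenue and the other bidders' contracts do not change. By Proposition 1, types $s+1,\ldots,r$ keep their payoffs. Type $s$ strictly gains.

The rotation preserves (1). Indeed, each report other than $s$ yields only old contracts with the same or a lower index. Report $s$ may also yield the old contract $r$, but no type $t>s$ strictly prefers that contract to her own. This follows from the choice of $s$ if $t<r$, and from (1) if $t\ge r$.

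The contracts below $s$ are unchanged, so the downward and participation constraints of type $s$ are now slack. A small increase in her payment is feasible and raises revenue, contradicting optimality. *Q.E.D.*

**Theorem 1.** *Suppose every bidder satisfies the crossing condition.*

*(i) The programs $[P1]$ and $[P2]$ have the same value. They have a common solution in which all adjacent downward constraints bind.*

*(ii) This value does not fall when a bidder's distribution is replaced by a first-order stochastically dominating distribution on the same types.*

Proof: (i) By Lemma 2 of Appendix B, the values are limits of ordered values that satisfy the strict crossing condition. Solve $[P1]$ for each approximation. By Propositions 1 and 2, these solutions satisfy (2) and their adjacent downward constraints bind. They are bounded by (5), so a subsequence converges to a mechanism with the same properties for the original values.

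After substitution of (5), the objective of $[P1]$ is jointly continuous in the values and the allocation rule. The set of feasible allocation rules does not depend on the values. Hence the limit solves $[P1]$, and therefore also $[P2]$.

(ii) The new distribution is reached by moving probability from $r$ to $r+1$, successively for $r=1,\ldots,K-1$. All probabilities stay positive along the way, so it suffices to consider one move, of size $\zeta$.

Take the solution in (i) before the move. After the move, replace report $r+1$ by $r$ with probability $\zeta/(p_{r+1}+\zeta)$. The final report has its former distribution, so revenue and the other bidders' contracts are as before. Type $r+1$ keeps her payoff, and every report yields a lottery over old contracts. Thus (2) and (3) continue to hold. *Q.E.D.*

The feasible set enters Proposition 1 only through (8), for which a subset of the trades sometimes suffices. Consider $m$ identical units and no cost, as in the multi-unit auctions of Maskin and Riley (1989). Let $a_{ij}$ be the probability that bidder $i$ receives at least $j$ units, and let $v_{irj}$ be her marginal value for the $j$th unit.

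**Corollary 1.** (Identical units) *The conclusions of Theorem 1 hold if, for every bidder, $v_{irj}$ is strictly decreasing in $j$, the difference $v_{irj}-v_{isj}$ is increasing in $j$ for $s<r$, and the crossing condition holds for the signed unit vectors.*

Proof: By (6), virtual valuations are strictly decreasing in $j$, and so are their convex combinations. For such coefficients, every maximizing vertex of $P'=\{a\in[0,1]^{nm}:\sum_{i,j}a_{ij}\le m\}$ lies in $P\subseteq P'$. The two polytopes therefore have the same maximizing faces.

An edge of $P'$ changes one coordinate, or changes two by opposite amounts. In a maximizing face, these two cannot belong to the same bidder. By the last assertion of Lemma 1, (8) holds with the signed unit vectors as $D$. The approximation in Lemma 2 keeps $v_{ir,j+1}-v_{irj}$ negative and increasing in $r$, so the preceding proofs apply. *Q.E.D.*

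Marginal values $\log(\theta-j)$ with $\theta>m+1$ are an example. The derivative of (4) is then a rational function whose numerator has degree less than $|J|$.

## 4 Necessity of the crossing condition

Let $I$ be an open interval and let $v:I\to\mathbb R^m$ be continuous and increasing. Call $v$ *nondegenerate* if, for each $b\in\mathbb R^m$, the function $v(\theta)\cdot b$ is constant on $I$ whenever it is constant on an open subinterval. Every real-analytic $v$ is nondegenerate.

Let $D$ be a finite set of nonzero vectors that is closed under negation. An auction is *of class* $(v,D)$ if:

- bidder 1's values are $v(\theta_1),\ldots,v(\theta_K)$ for some $\theta_1<\cdots<\theta_K$ in $I$;
- each of her trades is a multiple of an element of $D$;
- the other bidders, if any, satisfy the crossing condition.

**Theorem 2.** *Let $v$ be continuous, increasing, and nondegenerate. The following are equivalent.*

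*(a) The family $v$ satisfies the crossing condition for $D$.*

*(b) In every auction of class $(v,D)$, the programs $[P1]$ and $[P2]$ have the same value.*

*(c) In every auction of class $(v,D)$, the value of $[P2]$ is increasing in bidder 1's distribution with respect to first-order stochastic dominance.*

*If $v\ge0$ and $D$ is the set of signed unit vectors, the equivalence remains true when (b) and (c) are restricted to additive auctions.*

Proof: Theorem 1 shows that (a) implies (b) and (c). Suppose (a) fails. Lemma 4 of Appendix C constructs a one-bidder auction of class $(v,D)$, with distribution $p$, in which $[P1]$ has a strictly greater value than $[P2]$. Thus (b) fails.

Take a solution of $[P1]$ in that auction and put $\pi_r=X_r-c(A_r)$. Call $r$ a *record* if $\pi_r>\pi_s$ for all $s<r$. Offer only the record contracts, and let each type choose her favorite, breaking ties upward. This satisfies (2). It satisfies (3) because contract 1 is offered. By (1), a record type $r$ chooses an index at least $r$, and so yields at least $\pi_r$.

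Move each type's probability to the nearest record weakly below it. Under the resulting distribution, this menu earns at least $\sum_rp_r\pi_r$, which exceeds the value of $[P2]$ under $p$. The strict inequality survives mixing in a small multiple of $p$ to keep all probabilities positive. Since $p$ dominates the new distribution, (c) fails.

For the last assertion, Lemma 4 gives $P=\prod_j[0,\omega_j]$ with $0\le\omega_j<1$, and $c(a)=\sum_jc_ja_j$ with $c_j\ge0$. We reproduce these capacities and costs through competition in an additive auction. For each object $j$, add a rival who values only that object. Her value is a large number $H$ with probability $1-\omega_j$, and $\omega_jc_j+(1-\omega_j)H$ with probability $\omega_j$. The second type is omitted if $\omega_j=0$. These rivals satisfy the crossing condition.

Rival $j$'s virtual values are $H$ and $c_j$. Under (1) and (3), her expected payment is at most the expected virtual value of her allocation. The bound is attainable under (2) when her high type wins at least as often as her low type. Given bidder 1's contracts, it is therefore optimal in both programs to supply bidder 1 first in the event that the rival is low, and to give the rival the remainder.

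Up to a constant independent of bidder 1's distribution, each program thus becomes the corresponding one-bidder program on $[0,1]^m$ with cost
$$\sum_j\bigl[c_ja_j+(H-c_j)\max\{a_j-\omega_j,0\}\bigr].$$
As $H\to\infty$, its solutions stay bounded and their limit points have allocations in $\prod_j[0,\omega_j]$. Its value therefore converges to that of the original one-bidder program. Both strict inequalities above persist for large $H$. *Q.E.D.*

## 5 Discussion

Yoon (2026) leaves continuous types open. Appendix D proves the following extension, which covers his setting with positive densities.

**Theorem 3.** *Let types be independent, with positive densities on compact intervals. Suppose each $v_i(\theta_i)$ is Lipschitz and increasing, and satisfies the crossing condition for $D_i$. Then a fully incentive compatible mechanism maximizes revenue among all measurable, individually rational, unidirectionally incentive compatible mechanisms.*

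Without the crossing condition, and even without ordered types, some direction is always sufficient. It may, however, depend on the distributions and the environment. Guesnerie and Seade (1982) excluded cycles of binding constraints in single-agent problems, and Kokovin and Nahata (2017) did so through the relaxation used below. Rotations carry their idea over to many bidders.

**Proposition 3.** *For arbitrary finite sets of value vectors and independent types, each bidder's types can be relabeled so that $[P1]$ and $[P2]$ have the same value.*

Proof: Relax every constraint in (2) by $\varepsilon>0$, and take optimal primal and dual solutions. Suppose some bidder's constraints from $r_1$ to $r_2$, ..., from $r_q$ to $r_1$ all have positive multipliers. Each $r_l$ then gains exactly $\varepsilon$ from contract $r_{l+1}$. A rotation along this cycle preserves revenue and strictly raises these types' payoffs. It raises no type's best payoff over all reports. We obtain an optimal solution in which these constraints are slack, contradicting complementary slackness. Hence each bidder's positive multipliers form an acyclic graph.

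The dual feasible set does not depend on $\varepsilon$ and has finitely many faces. Some dual solution is therefore optimal along a sequence $\varepsilon\downarrow0$, and so also at $\varepsilon=0$. Label the types so that all its positive multipliers point downward. It then bounds $[P1]$ by the value of $[P2]$. *Q.E.D.*

Theorem 2 concerns a whole family of values and a class of auctions. It does not assert that the crossing condition is necessary for one fixed finite set of types or, outside the additive case, for one fixed feasible set. Characterizations in those settings are not provided here.

## Appendix A

**Lemma 1.** (Edge decomposition) *Let $a$ and $a'$ maximize linear functions $L$ and $L'$, respectively, on a polytope $P$. Then $a'-a$ is a nonnegative combination of edge vectors $e$ with $L'(e)\ge L(e)$. Each edge can be taken in a face that maximizes $(1-\tau)L+\tau L'$ for some $\tau\in[0,1]$.*

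Proof: Let $\Lambda=L'-L$. Suppose first that $y$ and $y'$ lie in a face $F$, and that $y$ minimizes $\Lambda$ on $F$. If $y$ is a vertex, then $F-y$ lies in the cone generated by the edges of $F$ leaving $y$, and $\Lambda\ge0$ on each of them. So $y'-y$ is a nonnegative combination of edge vectors of $F$ with $\Lambda\ge0$. By convexity, this holds for any minimizer $y$. By symmetry, it also holds if instead $y'$ maximizes $\Lambda$ on $F$.

Let $F_\tau$ be the face that maximizes $L+\tau\Lambda$. Since $P$ has finitely many vertices, there are $0=\tau_0<\cdots<\tau_N=1$ such that $F_\tau$ is constant on each $(\tau_{l-1},\tau_l)$. Choose $a^l$ in this constant face. By continuity, $a^l$ belongs to both $F_{\tau_{l-1}}$ and $F_{\tau_l}$. Because it is optimal for the intermediate $\tau$, it maximizes $\Lambda$ on the first face and minimizes $\Lambda$ on the second. The first paragraph now applies to every step of the sequence $a,a^1,\ldots,a^N,a'$. *Q.E.D.*

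## Appendix B

For a vector $u$, let $S^-(u)$ be its number of sign changes with zeros deleted. Let $S^+(u)$ be the largest number obtainable by assigning signs to the zeros. We use the variation diminishing theorem (Karlin, 1968, Chapter 5): *if every minor of a square matrix $G$ is positive and $u\ne0$, then $S^+(Gu)\le S^-(u)$.*

**Lemma 2.** (Smoothing) *Ordered values that satisfy the crossing condition for $D$ are limits of ordered values that satisfy the strict crossing condition for $D$.*

Proof: For $0<\eta<1$, let $G_{rt}$ be proportional to $\eta^{(r-t)^2}$, with each row summing to one. Up to positive row and column factors, $G$ is the Vandermonde matrix $((\eta^{-2r})^t)$, so all its minors are positive. Its rows increase in the likelihood ratio order, so it maps increasing sequences to increasing sequences. The values $\sum_tG_{rt}v_t$ are therefore ordered, and they converge to $v_r$ as $\eta\to0$.

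For these values, $M_J$ is replaced by $GM_J$. Suppose this matrix has full column rank $q=|J|+1$. The case $K=q$ is trivial, so let $K>q$. By the crossing condition and variation diminishing,
$$S^+(GM_Jd)\le q-1\qquad\forall d\ne0. \tag{A1}$$
If a maximal minor vanished, some $GM_Jd$ with $d\ne0$ would have $q$ zeros, violating (A1).

Next, take any $q+1$ rows, and let $\Delta_l$ be the minor omitting the $l$th of them. On these rows, the column space is $\{y:\sum_l(-1)^l\Delta_ly_l=0\}$. If two of the $\Delta_l$ had opposite signs, this space would contain a nonzero $y$ with $(-1)^ly_l\ge0$ for all $l$, again violating (A1). Any two sets of $q$ rows are linked by single exchanges, so all maximal minors have the same sign. *Q.E.D.*

## Appendix C

In this appendix, $v$ is continuous, increasing, and nondegenerate, and it violates the crossing condition for $D$. We write $\mathbf 1$ for the vector of ones.

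**Lemma 3.** (A touching combination) *There are linearly independent vectors $b_1,\ldots,b_\ell$, each a positive multiple of an element of $D$, and points $y<z_1<\cdots<z_{\ell-1}$ in $I$ with the following properties. Put $w(\theta)=(v(\theta)\cdot b_j)_{j=1}^\ell$ and $g(\theta)=\mathbf 1\cdot(w(\theta)-w(y))$. Then:*

*(i) the vectors $w(z_l)-w(y)$ form a basis of $\{u\in\mathbb R^\ell:\mathbf 1\cdot u=0\}$;*

*(ii) $g$ is negative at points arbitrarily close to $y$ on each side.*

Proof: Let $V_J$ be the space of functions (4). Choose a violating set $J$ of the smallest size $\ell\ge1$. By minimality, the functions $1$ and $v\cdot b$, $b\in J$, are linearly independent.

We first claim that, for $J'\subsetneq J$, a nonzero $f\in V_{J'}$ has at most $|J'|$ zeros. Otherwise, take $|J'|+1$ zeros. By nondegeneracy, we can interlace them with $|J'|+2$ points where $f\ne0$. For small $\varepsilon>0$, each of the $2(|J'|+1)$ consecutive pairs gives a sign change of $f-\varepsilon$ or of $f+\varepsilon$. One of these functions has more than $|J'|$ sign changes, contradicting minimality.

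Fix $J'\subset J$ of size $\ell-1$. By the claim, $V_{J'}$ interpolates arbitrary data at any $\ell$ points.

Let $\Delta$ be the determinant of a basis of $V_J$ evaluated at $\ell+1$ increasing points. We show that $\Delta$ takes both signs. Some $f\in V_J$ alternates strictly at $\ell+2$ points $t_l$, and $\sum_l(-1)^lf(t_l)\Delta_l=0$, where $\Delta_l$ omits $t_l$. Thus the $\Delta_l$ either take both signs or all vanish. In the latter case, $V_J$ and $V_{J'}$ have the same restriction to these points, which contradicts minimality.

For an increasing tuple $z=(z_1,\ldots,z_{\ell-1})$, let $I_z$ be the part of $I$ below $z_1$, with $I_z=I$ if $\ell=1$. The functions in $V_J$ that vanish at $z$ form a two-dimensional space. Choose a basis $f_1,f_2$ with $f_2\in V_{J'}$. By the claim, $f_2$ has no zero on $I_z$. With $h=f_1/f_2$, a change of basis gives
$$\Delta(t,t',z)=\kappa\,f_2(t)f_2(t')\,[h(t')-h(t)]\qquad(t<t'\text{ in }I_z),$$
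where $\kappa\ne0$ does not depend on $t,t'$. By nondegeneracy, $h$ is not constant on any open subinterval.

Consider the set of $z$ for which this expression is somewhere positive, and the set for which it is somewhere negative. Both are open and nonempty, and they cover the connected set of increasing tuples. Hence some $z$ belongs to both. For that $z$, the function $h$ is not monotone, so it has a local extremum $y\in I_z$. With the appropriate sign, $g=\pm(f_1-h(y)f_2)$ vanishes at $y$ and at $z$, and satisfies (ii).

Since $g$ has $\ell$ zeros, the claim shows that all its coefficients $d_b$, $b\in J$, are nonzero. Take the vectors $d_bb$ as $b_1,\ldots,b_\ell$. The vectors in (i) are orthogonal to $\mathbf 1$ because $g(z_l)=0$. They are independent by interpolation at $y,z_1,\ldots,z_{\ell-1}$. *Q.E.D.*

**Lemma 4.** (A strict gain) *There is a one-bidder auction of class $(v,D)$ in which the value of $[P1]$ exceeds that of $[P2]$. If $v\ge0$ and $D$ is the set of signed unit vectors, one can take $P=\prod_j[0,\omega_j]$ with $0\le\omega_j<1$ and nonnegative unit costs.*

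Proof: Use Lemma 3, scaling the $b_j$ by a common factor so that their lengths are below one. There will be $K=\ell+2$ types, with $\theta_2=y$ and $(\theta_4,\ldots,\theta_K)=z$. The types $\theta_1<y<\theta_3$ will be close to $y$, with $g(\theta_1)<0$ and $g(\theta_3)<0$. Write $w_r=w(\theta_r)$ and $u_r=w_r-w_2$. We choose a number $\eta>0$ first, then $\theta_1$, and finally $\theta_3$.

*Step 1: the environment.* Let $\rho=1+(K-1)\eta$. By Lemma 3(i), there are unique numbers $\lambda_r$ with
$$w_2-w_1+\sum_{r\ge4}\lambda_ru_r=\frac{|g(\theta_1)|}{\ell}\,\mathbf 1,$$
and they tend to zero as $\theta_1\to y$. Fix $\theta_1$ so that $\rho|\lambda_r|\le\eta$ for all $r$. Set
$$\mu_{r1}=\eta\quad(r\ge2),\qquad\mu_{32}=0,\qquad\mu_{r2}=\eta-\rho\lambda_r\quad(r\ge4).$$
Define $\psi_s=w_s-\sum_{r>s}\mu_{rs}(w_r-w_s)$ and $\beta=\rho|g(\theta_1)|/(3\ell)>0$. Substitution gives
$$\psi_2-\psi_1=3\beta\mathbf 1+\eta u_3.$$
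Put $\gamma=\psi_2-2\beta\mathbf 1$, which does not depend on $\theta_3$. For $\theta_3$ close to $y$,
$$\psi_1<\gamma<\psi_2\quad\text{in every coordinate}. \tag{A2}$$

Let $a^0=\sum_j\max\{-b_j,0\}$, with the maximum taken coordinatewise, and let
$$P=\Bigl\{a^0+\sum_jq_jb_j:q\in[0,1]^\ell\Bigr\}\subset\mathbb R^m_+.$$
Choose a linear cost with $c(b_j)=\gamma_j$. The trades are $\pm b_j$, as required.

When $D$ is the set of signed unit vectors, $P$ is a box of the stated form. If also $v\ge0$, each object involved has a strictly increasing value, which is therefore positive at $y$. Taking $\eta$ small and $\theta_1$ close to $y$ makes $\gamma$ close to $w(y)$, so the unit costs of these objects are positive. The other unit costs can be set to zero.

*Step 2: the distribution.* For each type $s$, consider
$$\max_{q\in[0,1]^\ell}(w_s-\gamma)\cdot q\quad\text{subject to}\quad(w_r-w_s)\cdot q\le0\ \ \forall r>s. \tag{$Q_s$}$$
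The points $0$ and $\mathbf 1$ are feasible for $(Q_1)$ and $(Q_2)$, respectively. They satisfy complementary slackness with the multipliers above, and by (A2) they uniquely maximize the Lagrangians $(\psi_s-\gamma)\cdot q$. Thus these points and multipliers are optimal. For $s\ge3$, let $\mu_{rs}$ be any optimal multipliers of $(Q_s)$.

Define $p$ recursively, up to normalization, by $p_1>0$ and
$$p_r\Bigl(1+\sum_{t>r}\mu_{tr}\Bigr)=\sum_{s<r}p_s\mu_{rs}\qquad(r\ge2). \tag{A3}$$
All $p_r$ are positive because $\mu_{r1}>0$.

Write $A_s=a^0+\sum_jq_{sj}b_j$ and $W_s=U_s-(v(\theta_s)-v(\theta_1))\cdot a^0$. The constraint from $r$ to $s$ reads
$$W_r\ge W_s+(w_r-w_s)\cdot q_s.$$
Given (1), constraint (3) is equivalent to $W_1\ge0$. Up to a constant, revenue is $\sum_sp_s[(w_s-\gamma)\cdot q_s-W_s]$. Add the slacks of (1) with weights $p_s\mu_{rs}$. By (A3), the result is
$$\sum_sp_s(\psi_s-\gamma)\cdot q_s-\rho p_1W_1,$$
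which is at most the $p$-average of the values of the $(Q_s)$. This bound is attained by $W=0$ and solutions of the $(Q_s)$.

Every solution of $[P1]$ consequently has $W_1=0$, $q_1=0$, and all constraints toward type 1 binding. It follows that $W=0$, and then that each $q_s$ solves $(Q_s)$. The upward constraint from type 2 to type 3 becomes $u_3\cdot q_3\ge0$.

*Step 3: this constraint fails.* Let $\delta=-g(\theta_3)>0$. Then $u_3\cdot\mathbf 1=-\delta$, and $(w_r-w_3)\cdot\mathbf 1=\delta$ for $r\ge4$. By Lemma 3(i), a small perturbation of $\frac12\mathbf 1$ gives $q^\circ\in[0,1]^\ell$ and $\tau>0$ with $u_r\cdot q^\circ\le-2\tau$ for all $r\ge4$.

For $\theta_3$ close to $y$, we have $\delta\le\tau$ and $(w_r-w_3)\cdot q^\circ\le-\tau$ for $r\ge4$. So $(1-\delta/\tau)\mathbf 1+(\delta/\tau)q^\circ$ is feasible for $(Q_3)$. Hence, for a constant $C$ independent of $\theta_3$,
$$(w_3-\gamma)\cdot q_3\ge(w_3-\gamma)\cdot\mathbf 1-C\delta.$$

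Now let $\psi'=w_3-\sum_{r\ge4}\mu_{r2}(w_r-w_3)$. This tends to $\psi_2$ as $\theta_3\to y$, so eventually $\psi'-\gamma\ge\beta\mathbf 1$. Using the feasibility of $q_3$,
$$(w_3-\gamma)\cdot q_3\le(\psi'-\gamma)\cdot q_3\le(\psi'-\gamma)\cdot\mathbf 1-\beta\|\mathbf 1-q_3\|_1\le(w_3-\gamma)\cdot\mathbf 1-\beta\|\mathbf 1-q_3\|_1.$$
Thus $\|\mathbf 1-q_3\|_1\le C\delta/\beta$, and
$$u_3\cdot q_3\le-\delta+\|u_3\|_\infty\,C\delta/\beta<0$$
for $\theta_3$ close enough to $y$. No solution of $[P1]$ satisfies (2). Since $[P2]$ attains its value, that value is strictly smaller. *Q.E.D.*

## Appendix D

Proof of Theorem 3: Normalize the type intervals to $[0,1]$ and divide each into $2^N$ equal cells. Form a finite auction whose types are the cells, with values $\bar v_{ir}$ equal to the conditional means. These values are ordered. They satisfy the crossing condition, since a function whose cell averages alternate in sign also alternates at some points. By Theorem 1, the two finite programs have a common value $R_N$.

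*Upper bound.* Take a mechanism for the continuous types that satisfies (1) and (3) and has finite revenue $R$. Average its allocations and payments over cells. This preserves feasibility and revenue. Fix a bidder, denote cell averages by bars, and put
$$\kappa_r=E\bigl[(v(\theta)-\bar v_r)\cdot(A(\theta)-\bar A_r)\mid\text{cell }r\bigr].$$
Averaging (1) over independent draws from cells $s<r$ gives
$$\bar v_r\cdot\bar A_r-\bar X_r+\kappa_r\ge\bar v_r\cdot\bar A_s-\bar X_s.$$
The left side is nonnegative by (3). Lowering each $\bar X_r$ by $\sum_{t\le r}|\kappa_t|$ therefore yields a feasible solution of the finite $[P1]$.

Let $o_N(\theta)$ be the conditional mean of $\|A-\bar A\|$ on the cell containing $\theta$. If $L$ is a Lipschitz constant for $v$, then
$$\sum_t|\kappa_t|\le L\int_0^1o_N(\theta)\,d\theta.$$
By martingale convergence, $o_N\to0$ in mean under the type distribution. The density is positive, so $o_N\to0$ in Lebesgue measure. Since the $o_N$ are uniformly bounded, the integral tends to zero. Hence $R\le\liminf_N R_N$.

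*Attainment.* Take common solutions $(a^N,U^N)$ of the finite programs. View them, and the finite values $v^N$, as step functions. Then $v_i^N\to v_i$ uniformly. By (2) and (5), $U_i^N(0)=0$ and
$$|U_i^N(\theta)-U_i^N(\theta')|\le C(|\theta-\theta'|+2^{-N})$$
for a constant $C$. Along a subsequence, each $U_i^N$ converges uniformly to a continuous $U_i\ge0$, and $a^N$ converges weak* to a rule $a$ with values in $P$. The interim allocations converge weak*, and revenue converges. The revenue of $(a,U)$ is thus at least $\liminf_N R_N$.

Pass to the limit in (2) for a countable dense set of $\theta'$, and use continuity. For $\theta$ outside a Borel null set $Z_i$, we obtain
$$U_i(\theta')\ge U_i(\theta)+(v_i(\theta')-v_i(\theta))\cdot A_i(\theta)\qquad\forall\theta'. \tag{A4}$$
Let $\Gamma_i(\theta)$ be the set of points of $P$ whose $i$th component satisfies (A4) in place of $A_i(\theta)$. This correspondence has a compact graph and is nonempty on a dense set. It is therefore nonempty everywhere and has a Borel selection.

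Use this selection at profiles where $i$ is the only bidder whose type lies in her null set. Then (A4) holds for every type, while revenue and the interim allocations outside the null sets are unchanged. The payments $v_i\cdot A_i-U_i$ complete a fully incentive compatible and individually rational mechanism. By the upper bound, it is optimal. *Q.E.D.*
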